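\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ph}{\varphi}

\begin{document}

\title{Planar TSP with disjoint connected neighborhoods\\ beyond constant fatness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the TSP with neighborhoods, one looks for a shortest closed curve that meets each of $k$ given regions. We consider pairwise disjoint, connected, polygonal regions in the plane, given by $N$ bits.

If the regions are $\alpha$-fat (each region $R$ contains a disk of diameter $\diam(R)/\alpha$), we compute a $(1+\eps)$-approximation deterministically in time $N^{\Oh(1/\eps)}\,2^{\Oh(\eps^{-3}\log^3(\alpha/\eps))}$, with no restriction on their sizes. For constant $\alpha$, a PTAS was claimed by Mitchell; Spirkl found gaps in the proof and posed the question as open. Our scheme answers it, and remains polynomial for $\alpha$ as large as $2^{\Oh((\log N)^{1/3})}$.

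Without any fatness assumption, the same algorithm gives a $(2+\eps)$-approximation in polynomial time for every fixed $\eps$. For general fat regions, we also show that a PTAS is impossible if disjointness, connectivity or the restriction to the plane is dropped, unless $P=NP$.
\end{abstract}

\section{TSP among Disjoint Regions}

\subsection{Problem Definition and Background}

An instance of the Euclidean TSP with neighborhoods (TSPN) consists of $k\ge2$ regions in the plane. A tour is a closed curve that meets all of them, and $L^*$ is the minimum length of a tour. Except in Theorem~\ref{thm:hard}, regions are pairwise disjoint, connected and polygonal. By polygonal we mean a finite union of closed, possibly degenerate triangles with rational vertices. The input has $N$ bits. We assume that $1/\eps$ is a sufficiently large integer; all constants in $\Oh(\cdot)$ are absolute.

\begin{definition}[\cite{mitchell-ptas}]
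A region $R$ is \textbf{$\boldsymbol\alpha$-fat} if some disk of diameter $\diam(R)/\alpha$ lies in $R$.
\end{definition}

We only need the following consequence of fatness.

\begin{definition}
An instance has \textbf{scale density} at most $\lambda$ (where $\lambda\ge1$ is an integer) if, for every $r>0$, each disk of radius $r$ meets at most $\lambda$ regions with diameter in $(r,2r]$.
\end{definition}

Comparing areas shows that disjoint $\alpha$-fat regions have scale density $\Oh(\alpha^2)$. Note that a disk may still meet $\Theta(k)$ regions larger than itself, if their diameters grow exponentially.

Approximation schemes for disjoint fat regions of comparable size are due to Dumitrescu and Mitchell \cite{dumi}, with a proof completed by Spirkl \cite{spirkl}, and to Bodlaender et al.\ \cite{corridor}. Chan and Jiang \cite{chan-jiang}, building on \cite{chan-elb}, allow a constant number of size classes in doubling metrics. For regions that are not fat, there is a PTAS for parallel segments of comparable length \cite{parallel}, and Mitchell \cite{mitchell-cfa} gave a constant-factor approximation for all disjoint connected regions.

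For disjoint fat regions of arbitrary sizes, Mitchell \cite{mitchell-ptas} proposed a PTAS based on guillotine subdivisions. Spirkl \cite{spirkl} identified several gaps in it and concluded that the problem was open. One of them concerns \emph{external} regions, which leave the vicinity of the tour and may return to it at several places. The set of external regions served by one part of the tour can then be arbitrary. A revised version \cite{mitchell-rev} addresses several of the objections and retains the claim. We do not use it and do not try to settle its status. Even if it is granted, the fatness constant enters the exponent of the running time, so it gives a polynomial bound only for constant $\alpha$.

We prove in Theorem~\ref{thm:main} that scale density $\lambda$ allows a $(1+\eps)$-approximation in time
\[
N^{\Oh(1/\eps)}\,2^{\Oh(\eps^{-3}\log^3(\lambda/\eps))}.
\]
This is a PTAS for all $\lambda\le2^{\Oh((\log N)^{1/3})}$. The same theorem gives a polynomial-time $(2+\eps)$-approximation for disjoint connected polygonal regions of any shape. We do not obtain a PTAS in that generality.

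\subsection{Outline of the Algorithm}

The algorithm is a dynamic program over cuts of a plane graph. Its analysis has four parts.
\begin{enumerate}[(A)]
\item A good tour lies in a known window, which we subdivide according to the distance from small regions (Sections~\ref{sec:loc} and~\ref{sec:grid}).
\item The tour can be rounded to this subdivision. Rounding outward preserves all external regions, however many there are (Section~\ref{sec:ext}).
\item At each scale, the rounded tour is covered by sites. Most of them can be predicted from the input. Their Voronoi diagram has balanced cuts that take, on average, a constant number of bits per predicted site to describe (Sections~\ref{sec:pre}--\ref{sec:bal}).
\item For fixed $\eps$ and $\lambda$, we can therefore enumerate cuts through $\Theta(\log N)$ sites. These are fine enough to be paid for at every scale (Sections~\ref{sec:charge} and~\ref{sec:cnn}).
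\end{enumerate}

Several ingredients come from earlier work. Separators in the Voronoi diagram of an unknown solution are due to Marx and Pilipczuk \cite{marx}, and were used for quasi-polynomial schemes in \cite{plw}. Paying for parts of a separator to keep an interface of logarithmic size goes back to Arora et al.\ \cite{agkkw}. Balancing weight and boundary complexity in turn is as in \cite{aw}. Separator bounds in terms of squared vertex costs appear in \cite{djidjev}. Our main contribution is the short description in (C), together with the rounding in (B) that makes it applicable.

\subsection{Localization}\label{sec:loc}

Let $D$ be the least power of two with $D\ge2k/\eps$.

\begin{lemma}\label{lem:loc}
In time polynomial in $N/\eps$, we can list instances whose tours can be converted to tours of the input. After translating and scaling the input, one of them has these properties:
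\begin{enumerate}[(a)]
\item Its regions are pairwise disjoint. Each is an integer point or an input region of diameter greater than $2$. The points $(0,0)$ and $(-1,0)$ are regions.
\item Its optimum $L$ satisfies $L\le D=\Oh(L)$ and $L\le L^*+\Oh(\eps D)$. The conversion adds length $\Oh(\eps D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The regions are compact and disjoint, so $|\log L^*|$ is polynomial in $N$. Guess a power of two $\tilde L\in[L^*,2L^*)$ and put $\delta=\eps\tilde L/k$. Let an optimal tour visit the $i$th region at a point $x_i$ of a triangle $\Delta_i$. Round $x_i-x_1$ to $g_i\in\delta\mathbb Z^2$. The convex polygons $\Delta_i-g_i+[-\delta,\delta]^2$ all contain $x_1$. Let $o$ be a vertex of their intersection. There are polynomially many possible pairs $(\Delta_i,g_i)$, and $o$ is the intersection of two edge lines of the corresponding polygons. So we can guess $o$. The optimal tour translated by $o-x_1$ passes through $o$ and within $\Oh(\delta)$ of every region.

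Make $o$ the origin and $\delta$ the unit, so that $k/(2\eps)<L^*\le k/\eps$. Replace every region of diameter at most $2$ by a nearby integer point, and add $(0,0)$ and $(-1,0)$. Remove duplicates, and remove every larger region that contains one of these points. Detours of total length $\Oh(k)=\Oh(\eps D)$ make the translated tour feasible for the new instance. Such detours also make any tour of the new instance feasible for the input.
\end{proof}

We run the algorithm on all listed instances and return the best tour. From now on we analyze the instance of Lemma~\ref{lem:loc}. Let $T^*$ be an optimal tour for it. It stays within distance $D/2$ of the origin. Our window is $B=[-2D,2D]^2$.

We treat two cases together. In the case $\rho=1$, the scale density is at most $\lambda$, and we may assume $\lambda\le k$. In the case $\rho=2$, nothing is assumed and we set $\lambda=1$. Put
\[
h=\lceil\log_2(N/\eps)\rceil,\qquad \Lambda=100\lambda h/\eps^2 .
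\]

\subsection{Grid}\label{sec:grid}

Define
\[
\ph(x)=\min_{R:\ \diam R\le D}\ \max\{1,\ \dist(x,R),\ \diam R\}.
\]
This function is $1$-Lipschitz, and $1\le\ph\le3D$ on $B$. Every tour passes within $2\ph(x)$ of $x$. If a region $R$ is not a point and $x\in R\cap B$, then
\begin{equation}\label{eq:diam}
\diam R\ge\ph(x)/3 .
\end{equation}

We build a quadtree on $B$, in the manner of a Whitney decomposition. A cell $Q$ with side $|Q|$ and center $z$ is split if $\ph(z)\le\Lambda|Q|$. It is a \textbf{core cell} if $\ph(z)\le4|Q|$. Cells are products of intervals that are closed on the left and open on the right, except at the coordinate $2D$. Thus the leaves partition $B$.

\begin{lemma}\label{lem:grid}
\begin{enumerate}[(a)]
\item On the closure of a leaf $Q$ we have $\Lambda|Q|/2\le\ph\le3\Lambda|Q|$. On any cell that is not core, $3|Q|\le\ph\le3\Lambda|Q|$. The quadtree has depth $\Oh(h)$.
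\item There are $\Oh(\Lambda^2D/\tau)$ cells and $\Oh(D/\tau)$ core cells of side $\tau$.
\item A region that meets the closure of a leaf meets its boundary.
\item The parent of a core cell is core. For every tour and every core cell $Q\neq B$, there is a sequence of $\Oh(1)$ core cells of side $|Q|$, consecutive ones sharing a side, from $Q$ to a cell that meets the tour.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the first claim of (d) follow from the Lipschitz property, applied to the centers of a cell and its parent. Cells of side $\tau$ lie within distance $\Oh(\Lambda\tau)$ of $T^*$, and core cells within $\Oh(\tau)$. An area bound gives (b). By (a) and \eqref{eq:diam}, only a point region fits in a closed leaf. That leaf has side less than $1$, so the integer point is one of its corners. This proves (c).

For the rest of (d), let $R$ attain $\ph$ at the center of $Q$, and let $y\in R$ be nearest to this center. Move through squares of side $|Q|$, first horizontally and then vertically, to the one containing $y$. The distance of the center from $y$ never increases. Continue through squares whose closures meet $R$ to a point where the tour visits $R$. All these squares satisfy the core inequality, and they lie in $B$ because $R$ is within $3D/2$ of the origin. Their ancestors satisfy the core inequality too, so they are cells of the quadtree.
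\end{proof}

A \textbf{grid segment} is a segment $ab$ between two corners of leaves with $|ab|\le\ph(a)/4$. By Lemma~\ref{lem:grid}(a), each leaf meets $\Oh(\Lambda^4)$ grid segments.

Take the arrangement of all grid segments, all sides of the triangles forming the regions, and a rectangle enclosing everything. Draw a vertical line across the rectangle through each vertex. Triangulate the bounded faces by diagonals and the outer face by one new vertex. The result is a plane triangulation $G$ with vertex set $V$, and $\log|V|=\Oh(h)$. Write $V(A)$ for the vertices in a set $A\subseteq\mathbb R^2$. For a region $R$, the set $V(R)$ is connected in $G$. For a cell $Q$, both $V(Q)$ and $V\setminus V(Q)$ are connected, thanks to the vertical lines.

We give $G$ an artificial metric. Its $i$th edge has length $2^{-i}$ if both ends lie in the same region, and $1+2^{-i}$ otherwise. Distinct paths from a vertex have distinct lengths. A path from a vertex of $R$ has length less than $1$ exactly if it stays in $V(R)$. The words ``nearest'' and ``shortest path'' in $G$ refer to this metric; lengths of tours are always Euclidean.

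Finally, let $\kappa=\Lambda^5$. We choose a set of \textbf{net leaves} that contains, for every $u\in V$, one of the $\kappa$ leaves nearest to $u$. (If there are fewer than $\kappa$ leaves, we choose none.) Giving each leaf the value $1/\kappa$ solves this hitting set problem fractionally, and the sides of all leaves sum to $\Oh(\Lambda^2hD)$. The greedy algorithm loses a factor of at most $1+\ln|V|$ against any fractional solution \cite{chvatal}. Hence
\begin{equation}\label{eq:net}
\sum_{Q\text{ net leaf}}|Q|=\Oh(h^2\Lambda^2D/\kappa)=\Oh(\eps D/\Lambda).
\end{equation}

\subsection{External regions and rounding}\label{sec:ext}

Let $\Gamma$ be an oriented closed polygonal curve whose winding number is nowhere negative. It \textbf{covers} the points that lie on it or have positive winding number. Suppose that we \emph{push outward}: we replace a subpath by another one, such that the new path followed by the reverse of the old one bounds an area counterclockwise. Winding numbers can only increase. Each point of the old subpath lies on the new one or in the closure of this area. So covered points remain covered. This also holds if an edge is replaced by a collinear path.

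\begin{definition}
A curve $\Gamma$ \textbf{catches} a region if the region contains a point covered by $\Gamma$, and also a point outside the convex hull of the closed leaves that meet $\Gamma$.

An \textbf{outline} is a family of closed polygonal curves in $B$ with nonnegative winding numbers, connected through common vertices, such that each region contains a vertex or is caught by one of the curves. Its \textbf{complexity} is the sum of $\ph(v)$ over the vertices $v$ of its curves.
\end{definition}

A caught region meets the curve, because the region is connected. We will repeatedly split a curve into \emph{short arcs}: an arc starting at $a$ has length $\ph(a)/100$, except that the last one may be shorter. The values of $\ph$ at the new break points sum to at most $101$ times the length of the curve.

\begin{lemma}\label{lem:outline}
There is an outline of length $\rho L+\Oh(\eps D)$ and complexity $\Oh(\lambda hD/\eps)$.
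\end{lemma}

\begin{proof}
\emph{Case $\rho=1$.} For every region contained in $B$, mark a point where $T^*$ visits it. The other regions are external. For $r=\Oh(D)$, we can cover $T^*$ by $\Oh(D/r)$ disks of radius $r$. So there are $\Oh(\lambda D/r)$ regions with diameter in $(r,2r]$. As in the packing lemma of \cite{mitchell-ptas}, summing over powers of two and using \eqref{eq:diam} gives
\begin{equation}\label{eq:marks}
\sum_{v\text{ marked}}\ph(v)=\Oh(\lambda hD).
\end{equation}

As a shortest tour through finitely many points, $T^*$ is a doubled segment or a simple polygon. A doubled segment, subdivided at the marks, is already the required outline. Otherwise orient $T^*$ counterclockwise. Then it turns right only at marks. Indeed, cutting off an unmarked right turn by a tiny chord shortens the polygon and enlarges its closed interior. Each external region still has points inside and outside, so the result would be a shorter tour.

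Let $\theta(v)$ be the turning angle at a left turn $v$. We claim that
\begin{equation}\label{eq:turn}
\sum_{v\text{ left turn}}\ph(v)\theta(v)=\Oh(\lambda hD).
\end{equation}
Consider a generic disk that contains $m$ marks and whose boundary crosses $T^*$ at $c$ points. Its intersection with the interior of $T^*$ has at most $c+1$ components. The boundary of each turns by $2\pi$ in total, and it turns left at all its points on the circle. So the left turns of $T^*$ in the disk sum to at most $2\pi(c+1)+\pi m$.

For a power of two $r$, choose a maximal $r/8$-separated set among the vertices with $r\le\ph<2r$. It has $\Oh(D/r)$ points. The disks of radius $r/4$ around them have bounded overlap, and $\ph=\Theta(r)$ on them. By averaging, we can choose radii in $[r/8,r/4]$ with $\Oh(D/r)$ crossings in total. The left turns at this scale therefore sum to $\Oh(D/r+m_r)$, where $m_r$ counts the marks with $\ph\in[r/2,3r]$. Multiplying by $r$, summing, and using \eqref{eq:marks} proves \eqref{eq:turn}.

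Break $T^*$ into short arcs, and also at the marks. Within each arc, add a break whenever the angle accumulated since the last break exceeds $\eps$. By \eqref{eq:marks} and \eqref{eq:turn}, the values of $\ph$ at all breaks sum to $\Oh(\lambda hD/\eps)$. Each resulting arc turns only left, by at most $\eps$ in total. Unless it is straight, extend its first and last edges until they meet, and replace it by these two segments. This pushes outward and multiplies the length by at most $1/\cos(\eps/2)\le1+\eps$. The new curve lies in $B$ and has the marks as vertices. It covers $T^*$, so it catches all external regions.

\emph{Case $\rho=2$.} Split $T^*$ into short arcs. The convex hull of an arc has perimeter at most twice its length. Circumscribe it by a convex polygon with $\Oh(1/\eps)$ equally spaced edge directions, losing a factor $1+\eps$ in perimeter. If the arc starts at $a$, the polygon lies within distance $\ph(a)/50$ of $a$.

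Discard every polygon that lies in the interior of another. The remaining ones have a connected union that contains $T^*$, and any two that intersect have intersecting boundaries. Orient the boundaries counterclockwise. For each edge of a spanning tree of their intersection graph, make one intersection point a common vertex. The length is at most $(2+2\eps)L$ and the complexity is $\Oh(D/\eps)$.

Every region meets one of these polygons, say the one belonging to $a$. The closed leaves that meet its boundary lie within distance $\ph(a)/10$ of $a$. By \eqref{eq:diam}, the region is caught unless it is a point. In that case $\ph(a)=\Oh(1)$, and we join the point to a vertex of the polygon by a doubled segment. These segments add $\Oh(k)$ to length and complexity.
\end{proof}

\begin{lemma}\label{lem:round}
There is a multiset $T$ of grid segments that forms a connected Eulerian multigraph in $G$, meets every region and every net leaf, and has length $\rho L+\Oh(\eps D)$. If $n_Q$ of its segments meet the leaf $Q$, then $\sum_Q n_Q|Q|=\Oh(D)$.
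\end{lemma}

\begin{proof}
Start with the outline. Join the center $z$ of each net leaf to a closest point of the outline by a doubled segment, and make that point a vertex. The segment has length at most $2\ph(z)$, so by \eqref{eq:net} this adds $\Oh(\eps D)$ to length and complexity. Split all edges into short arcs. The complexity is still $\Oh(\lambda hD/\eps)$.

Let $Q_v$ be the closure of the leaf containing $v$. For every directed edge $ab$, choose a corner $a'$ of $Q_a$ on or to the right of the line $ab$. Then choose a corner $b'$ of $Q_b$ on or to the right of the line $a'b$ (any corner if $a'=b$). Replacing $ab$ by $aa'b$, and then $a'b$ by $a'b'b$, pushes outward twice. At each old vertex $v$, the curve now runs from a corner of $Q_v$ through $v$ to a corner of $Q_v$. Straighten this part and add the closed curve $\partial Q_v$. Call the result $T$.

It is a connected union of closed curves made of grid segments, and it meets all net leaves. Each vertex $v$ adds length $\Oh(\ph(v)/\Lambda)$, which is $\Oh(\eps D)$ in total. A region that meets some $Q_v$ meets $T$ by Lemma~\ref{lem:grid}(c). Any other region was caught by a curve. Straightening changes nothing outside the squares $Q_v$, so the region still contains a point that is on the rounded curve or has positive winding number. It also contains a point with winding number zero. Hence it meets $T$.

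A grid segment $ab$ meets leaves whose sides sum to $\Oh(|ab|+\ph(a)/\Lambda)$. This gives the last claim.
\end{proof}

\section{Cuts with Short Descriptions}

We fix $T$ as in Lemma~\ref{lem:round}. The algorithm knows $G$, the quadtree and the net leaves, but not $T$.

\subsection{Preliminaries}\label{sec:pre}

A leaf $Q$ is \textbf{crowded} if $n_Q>1/\eps$. The sides of the crowded leaves sum to $\Oh(\eps D)$. In any other leaf $Q$, the components of the subgraph of $T$ induced by $V(Q)$ are called \textbf{strands}. There are at most $1/\eps$ of them. Given $Q$, we can specify a strand by listing the segments of $T$ that meet $Q$ and selecting a component. This takes $\Oh(b)$ bits, where
\[
b=\lceil\log_2\Lambda\rceil/\eps .
\]

The \textbf{levels} are $\tau=2D,D,D/2,\dots$, down to half the side of a smallest leaf. The \textbf{tiles} of level $\tau$ are the cells of side $\tau$ and the leaves of larger side. They partition $B$, and there are $\Oh(\Lambda^2D/\tau)$ of them.

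\begin{definition}
The \textbf{known sites} of level $\tau$ are the tiles that are core or contain a net leaf. The \textbf{unknown sites} are
\begin{itemize}
\item the other tiles that meet $T$ and either have side $\tau$ or are crowded leaves, and
\item the strands in the remaining tiles.
\end{itemize}
\end{definition}

We view sites as vertex sets in $G$. The sites of one level are disjoint and connected, and they contain all vertices of $T$. Every site of level $\tau/2$ lies in a site of level $\tau$.

Consider any family of disjoint connected vertex sets, called sources. For $v\in V$, let $P(v)$ be the shortest path from $v$ to their union. The \textbf{territory} of a source consists of the vertices whose path ends in it. Territories are connected, so their adjacency graph is planar. We call this partition the \textbf{diagram} of the family. For a known site $S$, let $\deg S$ be the number of its neighbors in the diagram of all known sites of its level.

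Two tiles of one level, possibly equal, are \textbf{close} if $G$ has an edge $uu'$ such that the first is among the $\kappa$ tiles nearest to $u$ and the second is among the $\kappa$ tiles nearest to $u'$. Let $\nu(Q)$ be the number of tiles close to $Q$. The algorithm can compute both kinds of neighbor lists.

\begin{lemma}\label{lem:close}
At level $\tau$, we have $\sum_Q\nu(Q)=\Oh(\Lambda^7D/\tau)$.
\end{lemma}

\begin{proof}
We use the sampling argument of Clarkson and Shor \cite{cs}. Sample each of the $m$ tiles independently with probability $1/\kappa$. The diagram of the sample has at most $3m/\kappa$ adjacent pairs in expectation.

Let $Q\ne Q'$ be close because of $uu'$. With probability at least $1/(16\kappa^2)$, both are sampled and no other tile among the $\kappa$ nearest to $u$ or to $u'$ is. In that event, every vertex on the shortest path from $u$ to $Q$ lies in the territory of $Q$ or $Q'$, since a third tile would be nearer to $u$ than $Q$ is. The same holds for the shortest path from $u'$ to $Q'$. Together with $uu'$, these paths join $Q$ to $Q'$, so the two territories are adjacent. Hence there are at most $48\kappa m$ such pairs.
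\end{proof}

For a site $S$ in the tile $Q$, define its \textbf{cost}
\[
\gamma(S)=1+\log_2\bigl(1+\nu(Q)/\Lambda^8\bigr)+
\begin{cases}\log_2(1+\deg S)&\text{if $S$ is known,}\\ b&\text{if $S$ is unknown.}\end{cases}
\]
The \textbf{weight} of a site $S$ of level $\tau$ is $w_\tau(S)=\gamma(S)^2+\frac14\sum w_{\tau/2}(S')$, where the sum runs over the sites $S'\subseteq S$ of the next level, if there is one. For $U\subseteq V$, let $w_\tau(U)$ be the total weight of the sites of level $\tau$ contained in $U$. Put
\[
K=\bigl(h+b^2\lceil\log_2\Lambda\rceil\bigr)/\eps .
\]

\begin{lemma}\label{lem:mass}
$\sum_\tau\tau\,w_\tau(V)=\Oh(\eps KD)$.
\end{lemma}

\begin{proof}
A site of level $\tau$ contributes at most $\gamma(S)^2\sum_{j\ge0}2^j\tau4^{-j}=2\tau\gamma(S)^2$. So it suffices to bound the sum of $\tau\gamma(S)^2$ over all levels and sites.

There are $\Oh(D/\tau)$ known sites of level $\tau$. For core cells this is Lemma~\ref{lem:grid}(b). Every other known site contains a net leaf, which has side at least $\tau/\Lambda$ by Lemma~\ref{lem:grid}(a), so \eqref{eq:net} applies. Now use $\log^2(1+x)=\Oh(x)$. By planarity, the degrees of the known sites sum to $\Oh(D/\tau)$. By Lemma~\ref{lem:close}, so do the values $\nu(Q)/\Lambda^8$ over all sites, since a tile has at most $1/\eps\le\Lambda$ sites. Over all levels, these terms contribute $\Oh(hD)$.

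It remains to count $\Oh(\tau b^2)$ for each unknown site. Let $Q$ be an unknown site that is a cell of side $\tau$, and let $x\in T\cap Q$. As $T$ is connected and has length $\Omega(D)$, it has length $\Omega(\tau)$ within distance $\tau$ of $x$. There we have $2\tau\le\ph\le4\Lambda\tau$. Each point of $T$ is used in this way by $\Oh(1)$ cells on each of $\Oh(\log\Lambda)$ levels. So the sides of these cells sum to $\Oh(D\log\Lambda)$. The unknown sites in a leaf $Q$, over all levels $\tau<|Q|$, have $\sum\tau\le n_Q|Q|$. This sums to $\Oh(D)$ by Lemma~\ref{lem:round}. The total is $\Oh(hD+b^2D\log\Lambda)$.
\end{proof}

\subsection{Cuts and pieces}\label{sec:cuts}

In the diagram of two sources $S,S'$, the edges between the territories form a single cycle of the dual graph. In the diagram of three sources $S,S',S''$, at most two triangles have corners in all three territories, since otherwise there would be a planar $K_{3,3}$ minor. A \textbf{standard link} between $S$ and $S'$ is either the first edge of that dual cycle (in the numbering of the edges of $G$), or the edge between the territories of $S$ and $S'$ in one of those triangles. Thus a standard link $uv$, with its paths $P(u)$ and $P(v)$, is determined by two or three sources and $\Oh(1)$ bits.

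\begin{definition}
A \textbf{cut} is a set of disjoint sites together with some paths in $G$, described by a level and a sequence of instructions of the following kinds.
\begin{enumerate}
\item Add a site, given in full, and make it the current site $S$.
\item Add a site $S'$ and the two paths of a standard link between $S$ and $S'$. Make $S'$ the current site.
\item Add the shortest path between two given vertices.
\item Add a sequence of $\Oh(1)$ adjacent cells of equal size, starting at the current site.
\end{enumerate}
In an instruction of the second kind, if $S$, $S'$ and the possible third source $S''$ are all known, then $S'$ and $S''$ are given by their positions among the $\deg S$ neighbors of $S$. Otherwise their tiles are given by their positions among the tiles close to the tile of $S$, with $\Oh(b)$ further bits for a strand.

The \textbf{terminals} of a cut are its cells, and those vertices of its strands at which one of the listed segments leaves the leaf. A cut is \textbf{short} if it has at most $C_0K$ terminals and its description has at most $C_0K$ bits. Here $C_0$ is a sufficiently large constant.
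\end{definition}

The first and third instructions take $\Oh(h+b)=\Oh(K)$ bits, and the fourth takes $\Oh(1)$. The second takes
\begin{equation}\label{eq:step}
\Oh(\gamma(S)+\gamma(S'))
\end{equation}
bits, \emph{provided that $S''$, if present, is known whenever both $S$ and $S'$ are}. A strand has at most $2/\eps\le2b$ terminals.

The algorithm enumerates all $2^{\Oh(K)}$ descriptions of short cuts. In doing so, it accepts any tile as a site, as well as any strand formed by at most $1/\eps$ grid segments. We identify a cut with its vertex set when convenient.

\begin{definition}
A \textbf{piece} is a connected set $U\subseteq V$ together with a family of \textbf{walls}. These are disjoint connected subsets of $V\setminus U$, each adjacent to $U$, that contain all neighbors of $U$. Each wall carries terminals, and $Z(U)$ is the set of all of them. The \textbf{fresh} pieces are $V$, without walls, and $V(Q)$ for a cell $Q$, with the single wall $V\setminus V(Q)$ and the single terminal $Q$.

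A nonempty cut $X\subseteq U$ is \textbf{valid} for $U$ if none of its cells is in $Z(U)$, and every region $R$ with $V(R)\subseteq U$ that meets $X$ meets a site of $X$. The components of $X$, each with its terminals, are new walls. The \textbf{children} of $U$ are
\begin{itemize}
\item the components of $U\setminus X$, each with the old and new walls adjacent to it, and
\item the fresh pieces $V(Q)$, for the cells $Q$ of $X$ that are not leaves.
\end{itemize}
The cells of $X$ are said to be \textbf{bought}.
\end{definition}

The boundary of a bought cell will become part of the tour.

\subsection{Balanced cuts}\label{sec:bal}

A valid cut of level $\tau$ for $U$ is \textbf{good} if it satisfies two conditions.
\begin{enumerate}[(i)]
\item Its sites are actual sites of level $\tau$ for $T$, and its other vertices lie in no such site.
\item From each of its cells, a chain of touching cells of the cut leads to a cell that meets $T$ or touches the boundary of a cell in $Z(U)$.
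\end{enumerate}
A piece is \emph{reached at level $\tau$} if it arises from $V$ by good cuts of levels at least $\tau$, entering only fresh pieces $V(Q)$ with $|Q|>\tau$. Since the sites are nested, each site of level $\tau$ is then contained in the piece or disjoint from it.

\begin{lemma}\label{lem:cut}
Let $U$ be reached at level $\tau$, with $t$ walls and $w_\tau(U)\le4K^2$, and let $q=\sqrt{t+4}$. Extend the walls $W$ to disjoint connected sets $W^+$ that partition $V\setminus U$. Let $\mu$ be a probability measure on $V$.

Then there is a cut $X$, empty or good, with $\Oh(q)$ components and $\Oh(qK)$ bits, sites and terminals. There is also a set $\mathcal W$ of $\Oh(q)$ walls such that every component of $G-X-\bigcup_{W\in\mathcal W}W^+$ has measure at most $2/3$.
\end{lemma}

\begin{proof}
Take as sources the sites in $U$ and the sets $W^+$. Give the latter cost $K$. With $s=qK$, the squared costs of all sources sum to at most $s^2$. In particular each cost is at most $s$. Let $F$ be the forest consisting of a spanning tree of each source and all paths $P(v)$. Then $G/F$ is a plane multigraph on the sources, and we call its edges links.

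\emph{Step 1: a subgraph whose links are cheap to describe.} A triangle of $G$ has zero, two or three edges between different territories. In the dual graph, these edges therefore form \emph{borders}. A border separates two fixed territories, and is either a cycle or a path between two triangles that each meet three territories.

Rank known sites lowest, unknown sites next, and the sets $W^+$ highest. Let $H\subseteq G/F$ consist of
\begin{itemize}
\item all loops,
\item the first link of each cyclic border, and
\item in each triangle meeting three territories, the links incident with a source whose rank is highest in that triangle.
\end{itemize}
Such a triangle loses at most one link, so $H$ is connected. A face of $H$ is a union of triangles along a part of one border, and only the two end triangles contribute links that are not loops. Hence each face has at most four such links on its boundary walk.

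Every link of $H$ between two different sites is standard, with the same paths. Indeed, deleting the other sources does not change $P(v)$ in the remaining territories, and a cyclic border must be the entire dual cycle of the two-source diagram. The ranking ensures that a third source is a site, and that it is known if both ends are. Known sites with adjacent territories are also neighbors in the diagram of all known sites, because every known site is contained in the union of our sources.

For the same reason, if $u$ lies in the territory of a site $S$, then $S$ is at least as near to $u$ as every net leaf. So fewer than $\kappa$ leaves, and hence fewer than $\kappa$ tiles, are nearer to $u$ than the tile of $S$. Sites with adjacent territories thus lie in close tiles. It follows that every link of $H$ between different sites can be described within the bound \eqref{eq:step}.

\emph{Step 2: cheap cycles in $H$.} Fix a source $r$. Let $d(v)$ be the minimum total cost of the sources on a path from $r$ to $v$ in $H$, including both ends. A shortest-path tree for $d$, together with $F$, is a spanning tree of $G$. By the lemma of Lipton and Tarjan \cite{lt}, every spanning tree of a triangulation has a fundamental cycle $C$ with measure at most $2/3$ strictly on either side. In $G/F$, the cycle $C$ consists of two descending tree paths and one link joining their ends $x$ and $y$. Assume $d(x)\ge d(y)$.

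Let $2s<\ell\le d(x)-\gamma(x)$. Let $A$ be the component containing $x$ of the subgraph of $H$ induced by $\{v:d(v)-\gamma(v)\ge\ell\}$. A neighbor $u\notin A$ of $A$, and any neighbor $v$ of $u$, satisfy
\begin{equation}\label{eq:level}
d(u)-\gamma(u)<\ell\le d(u),\qquad
\ell-\gamma(u)\le d(v)<\ell+\gamma(u)+\gamma(v).
\end{equation}
By the bound on faces, every source outside $A$ on a face incident with $A$ is such a $u$ or $v$. So its value of $d$ lies in $[\ell-s,\ell+2s]$, and it is not $r$. The links that separate faces incident with $A$ from the other faces form a subgraph with even degrees. This subgraph contains a simple cycle $Y_\ell$, possibly a loop, that separates $x$ from $r$.

Put $I(v)=[d(v)-2\gamma(v),\,d(v)+\gamma(v)]$. Unless $Y_\ell$ is a loop, each of its links has an end $u$ adjacent to $A$, again by the bound on faces. By \eqref{eq:level}, we have $\ell\in I(u)$, and the other end $v$ has $\ell\in I(v)$ or $\gamma(v)<\gamma(u)$. So the sources on $Y_\ell$ have total cost at most
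\[
s+3\sum_{v:\ \ell\in I(v)}\gamma(v).
\]
The integral of the last sum over all $\ell$ is at most $3s^2$. For every $j\ge2$, we can thus choose $\ell_j\in(js,(j+1)s]$ for which this bound is at most $10s$.

\emph{Step 3: balance.} The cycle $Y_{\ell_j}$ lifts through $F$ to a simple cycle of $G$. Let $V_j$ be the set of vertices strictly on the side of $x$. Put $V_1=V$ and $\ell_1=s$, and put $V_j=\emptyset$ for the first $j\ge2$ with $\ell_j>d(x)-\gamma(x)$. No cycle is associated with these two indices. Choose $j$ with $\mu(V_j)\ge1/2>\mu(V_{j+1})$.

Call a source on $C$ \emph{low} if $d<\ell_j-s$, \emph{high} if $d>\ell_{j+1}+2s$, and \emph{middle} otherwise. Take the cycles associated with $j$ and $j+1$, and the at most two middle portions of $C$, each extended by one link at both ends. These are at most four walks, of total cost $\Oh(s)$. Let $Y\subseteq V$ be the union of their sources and of the paths $P(u),P(v)$ for their links $uv$. It contains both lifted cycles and all vertices of $C$ in middle territories.

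A low source is joined to $r$ by a tree path that avoids $Y_{\ell_j}$, so its territory is outside $V_j$. A high source is joined to $x$ along $C$ through high sources, so its territory is inside $V_{j+1}$. Each component of $G-Y$ lies outside $V_j$, or inside $V_{j+1}$, or in $V_j\setminus V_{j+1}$. In the first two cases its measure is at most $1/2$. In the third it avoids $C$, so its measure is at most $2/3$.

\emph{Step 4: the cut.} Let $X=Y\cap U$, and let $\mathcal W$ consist of the walls that occur on the walks. There are $\Oh(s/K)=\Oh(q)$ such occurrences. Splitting the walks there shows that $X$ has $\Oh(q)$ components. We spend $\Oh(K)$ bits on the start of each part, on each link at a wall, on the link $xy$, and on the at most two other loops. All remaining links obey \eqref{eq:step}. So there are $\Oh(s)$ bits, sites and terminals.

Let $V(R)\subseteq U$, and suppose that $v\in V(R)$ lies on a path of $X$. The region contains a vertex of $T$, which lies in a site. Hence $P(v)$ has length less than $1$ and stays in $V(R)$. It ends in a site of $X$, so $X$ is valid. Condition (i) holds because the paths $P(v)$ meet the sources only at their ends.

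Only core cells can violate (ii), as all other sites meet $T$. For each core cell of $X$, add the sequence of Lemma~\ref{lem:grid}(d) to $X$, for as long as it stays in $U$. This preserves everything shown so far. Suppose that the sequence stops early, before a cell $Q'$. Then a vertex of $Q'$ lies in a wall of $U$. Since $Q'$ is a site, condition (i) for the earlier cuts leaves two possibilities: $Q'$ lies in a bought cell of this wall, or the wall is the complement of a bought cell containing $U$. In both cases the last added cell touches the boundary of a cell in $Z(U)$.
\end{proof}

\subsection{Charging Scheme}\label{sec:charge}

\begin{lemma}\label{lem:charge}
There is a constant $t_0$ and a recursive decomposition of $V$ by short good cuts with the following properties. Every piece has at most $2t_0$ walls. No final piece contains a vertex of $T$. The sides of all bought cells sum to $\Oh(\eps D)$.
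\end{lemma}

\begin{proof}
A \emph{round} treats a piece with at most $t_0$ walls and weight in $(0,4K^2]$. First apply Lemma~\ref{lem:cut} with $\mu$ proportional to the site weights, each placed on one vertex of its site. The resulting components have at most $2/3$ of the weight and $t\le t_0+\Oh(\sqrt{t_0})$ walls.

To each component with more than $t_0$ walls, apply the lemma again, now with mass $1/t$ on one vertex of each wall. A resulting piece is adjacent to at most $2t/3$ old walls outside $\mathcal W$. So it has $2t/3+\Oh(\sqrt t)$ walls. For a large constant $t_0$, this is at most $t_0$, and $t\le2t_0$. By planarity, at most two components are adjacent to any three given walls, so the second step is needed $\Oh(1)$ times. A round therefore uses short cuts and buys $\Oh(K)$ cells.

Process the levels in decreasing order. A fresh piece created at one level is first considered at the next, and $V$ at the first. We ensure that at the end of level $\tau$, all pieces under consideration have $w_\tau\le K^2$ and at most $t_0$ walls.

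Call a piece heavy if its weight exceeds $K^2$. A fresh piece, when first considered, contains at most four sites, all of them cells. If it is heavy, we cut out all of them. This cut is good: the cells touch the boundary of the enclosing bought cell, or they are the four quadrants of $B$. Any other piece starts the level with weight at most $4K^2$, by the factor $1/4$ in the definition of weights. We apply rounds to it and its heavy descendants. Four generations suffice, and each has at most three heavy pieces.

At the start of level $\tau$ there are at most $w_\tau(V)/K^2$ heavy pieces, and each causes $\Oh(K)$ cells to be bought. By Lemma~\ref{lem:mass}, the cells bought at the level equal to their side have total side
\[
\Oh\Bigl(\sum_\tau \tau\,w_\tau(V)/K\Bigr)=\Oh(\eps D).
\]
At the last level, where all tiles are leaves larger than $\tau$, we continue the rounds until no piece contains a site. This terminates because every site has weight at least $1$. A cell bought at a level below its side is a net leaf or a crowded leaf. These have total side $\Oh(\eps D)$ as well.
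\end{proof}

\subsection{Connectivity}\label{sec:cnn}

A \textbf{network} is a multigraph whose nodes are vertices of $G$ and bought cells. A cell stands for its boundary, and the length of an edge is the Euclidean distance between the sets that its ends stand for. The \textbf{price} of a network is its total edge length plus $8|Q|$ for each bought cell $Q$. A network \emph{serves} the regions that contain one of its vertices or meet the boundary of one of its cells.

A connected network with even degrees gives a closed curve that meets all served regions and is no longer than the price. To see this, draw each edge as a shortest segment and add the boundary of each cell. An even number of segments end on this boundary, so duplicating parts of it makes all degrees even.

\textbf{Partial solutions} of a piece $U$ are defined recursively. If $U$ contains no set $V(R)$, the edgeless network on $Z(U)$ is one. In addition, for any short valid cut $X$, we may take the union of
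\begin{itemize}
\item one partial solution for each child,
\item the cells and strands of $X$, with the edges of the strands, and
\item at most two copies of each edge between members of the \emph{bag}, which consists of $Z(U)$ and the terminals of $X$.
\end{itemize}
We require that nodes outside $Z(U)$ have even degree and that every component meets $Z(U)$. For $U=V$, we require connectivity in place of the latter. Only pieces with at most $2t_0$ walls are allowed.

A solution for $V$ serves every region. Indeed, a region inside $U$ that avoids $X$ lies in a child. If it meets $X$, it meets a strand or a cell $Q$ of $X$. It is then served, unless it lies in the interior of $Q$. In that case $Q$ is not a leaf by Lemma~\ref{lem:grid}(c), and the region lies in the child $V(Q)$.

\begin{lemma}\label{lem:exists}
There is a solution for $V$ of price $\rho L+\Oh(\eps D)$.
\end{lemma}

\begin{proof}
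Use the decomposition of Lemma~\ref{lem:charge}. Its final pieces contain no region. Every vertex of $T$ ends up in a bought leaf or in a strand of a cut.

Follow an Euler tour of $T$. Along each edge $uv$, insert the bought cells containing $u$ but not $v$, in increasing order of size. Then insert those containing $v$ but not $u$, in decreasing order. The segment $uv$ meets their boundaries in this order. Delete the vertices that lie in bought leaves, and drop loops. We obtain a closed walk that is no longer than $T$. It contains all strands of the cuts. It also contains every bought cell that meets $T$, because no such cell contains both $(0,0)$ and $(-1,0)$.

Each step of the walk is an edge of a strand or lies in a bag. To check this, first consider two consecutive nodes on the side of $u$, the larger being a cell $Q$. Then $v$ lies in the wall $V\setminus V(Q)$. This wall stays adjacent to the piece containing $u$ until the smaller node is cut out. The side of $v$ is symmetric. For the step between the two sides, note that $u$ and $v$ stay in a common piece until a site containing exactly one of them, say $v$, is cut out. Either $u$ belongs to the same cut, or the new wall containing $v$ stays adjacent to the piece of $u$ until $u$ is cut out. In both cases the two nodes share a bag.

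Finally, add doubled edges of length zero along the chains in condition (ii) of good cuts, including the last step to a cell of $Z(U)$. These edges lie in bags. By induction over the cuts, they connect all remaining bought cells to the walk. Delete parallel edges in pairs until at most two remain between any two members of a bag. The bound on the price follows from Lemmas~\ref{lem:round} and~\ref{lem:charge}.
\end{proof}

\begin{lemma}\label{lem:dp}
A solution for $V$ of price $\rho L+\Oh(\eps D)$ can be found in time $2^{\Oh(K)}$.
\end{lemma}

\begin{proof}
A wall is a component of a short cut or the complement of a cell. A piece is determined by its at most $2t_0$ walls and one of its vertices. So there are $2^{\Oh(K)}$ pieces, and $2^{\Oh(K)}$ cuts to try for each. Validity can be tested directly. The recursion is acyclic: a child is a proper subset of $U$, unless $U=V(Q)$ becomes fresh, and then $Q$ cannot be bought again.

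A bag has $\Oh(K)$ members. The rest of a solution depends only on the degree parities of these members and on their partition into components. For each parity vector, we apply the following theorem of Bodlaender et al.\ \cite{bckn}. Given a family $\mathcal A$ of weighted partitions of an $m$-element set, one can compute in time $|\mathcal A|2^{\Oh(m)}$ a subfamily of size at most $2^m$ with this property: for every partition $p'$, it contains a lightest member of $\mathcal A$ whose join with $p'$ has a single block, if there is one.

Start with the cells and strands of the cut. Add the children one at a time, and then the possible edges one pair at a time, reducing the table after each addition. Finally check the requirements and restrict to $Z(U)$. Each operation takes time $2^{\Oh(K)}$, and their number is polynomial in $|V|$ and $K$. An optimal completion is preserved throughout. The solution of Lemma~\ref{lem:exists} has $2^{\Oh(h)}$ edges, so rounding distances up to $\Oh(h)$ binary digits changes its price by at most $1$.
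\end{proof}

\subsection{Result}

\begin{theorem}\label{thm:main}
Let pairwise disjoint, connected, polygonal regions in the plane be given by $N$ bits, and let $0<\eps\le1/2$.
\begin{enumerate}[(a)]
\item Given an upper bound $\lambda$ on their scale density, a tour of length at most $(1+\eps)L^*$ can be computed deterministically in time
\[
N^{\Oh(1/\eps)}\,2^{\Oh(\eps^{-3}\log^3(\lambda/\eps))}.
\]
In particular, there is a PTAS for such regions if they are $\alpha$-fat with $\alpha\le2^{\Oh((\log N)^{1/3})}$, whatever their sizes.
\item Without any further assumption, a tour of length at most $(2+\eps)L^*$ can be computed deterministically in time $N^{\Oh(1/\eps)}\,2^{\Oh(\eps^{-3}\log^3(1/\eps))}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:loc} and~\ref{lem:dp} give a tour of length $(\rho+\Oh(\eps))L^*$, and we divide $\eps$ by a constant. The other instances listed in Lemma~\ref{lem:loc} also have $\log|V|=\Oh(h)$. So they obey the same time bound, and any solution found for them gives a feasible tour.

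We have $K=\Oh(h/\eps+\eps^{-3}\log^3\Lambda)$ and $\log\Lambda=\Oh(\log(\lambda/\eps)+\log\log N)$. If $\log N\ge\eps^{-4}$, then $\eps^{-3}(\log\log N)^3=\Oh(\log N)$. Otherwise $\log\log N=\Oh(\log(1/\eps))$. This gives both running times.
\end{proof}

Disjoint unit disks are covered as well. Three of them already force $L^*=\Omega(1)$, so they can be replaced by inscribed polygons within Hausdorff distance $\eps/k$.

The other assumptions in (a) cannot simply be omitted. The construction below uses exponentially growing regions, like the example for external regions in \cite{spirkl}. Single points count as fat.

\begin{theorem}\label{thm:hard}
Unless $P=NP$, the TSPN with $\Oh(1)$-fat regions has no PTAS in any of the following cases:
\begin{enumerate}[(a)]
\item connected planar regions that may intersect, but whose fatness is witnessed by disjoint disks;
\item disjoint planar regions with at most three components each;
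\item disjoint connected regions in $\mathbb R^3$, with fatness defined by balls.
\end{enumerate}
\end{theorem}

\begin{proof}
Vertex cover is APX-hard in cubic graphs \cite{ak}. Take such a graph on $\{1,\dots,m\}$; each cover has at least $m/2$ vertices. Create the point regions $(6j,0)$ and $(6j,-6)$ for $0\le j\le m$, and let $p_j=(6j-3,4)$. For the $e$th edge $\{i,j\}$, put $y_e=10m\cdot4^e$. Its region consists of the vertical segments from $p_i$ and $p_j$ up to height $y_e$, the segment $[-1,6m]\times\{y_e\}$, and the square $[-1-y_e,-1]\times[y_e,2y_e]$. This is an instance of (a).

A cover of size $c$ gives a tour of length $12(m+1)+4c$: follow the rectangle through the point regions, with a detour to $p_j$ for each $j$ in the cover. Conversely, a tour of length less than $40m$ stays below height $y_1$. So the vertical segments that it meets correspond to a cover, say of size $c$. Choose one visited point for each vertex of this cover. The open disks of radius $2$ around these points and of radius $3$ around the point regions are disjoint. Hence the tour has length at least $12(m+1)+4c$. This proves (a).

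Let $\eta=1/(10m^2)$. For (b), keep only the square and the points $p_i+(0,e\eta)$ and $p_j+(0,e\eta)$. For (c), place the $e$th region in the plane $z=e\eta$ and thicken its square to a cube. In both cases the regions become disjoint. The upper bound grows by less than $1$, and the lower bound still holds, after projection in case (c).
\end{proof}

\section{Conclusion}

For disjoint connected polygonal regions in the plane, fatness in Mitchell's sense suffices for a PTAS, with no condition on diameters, perimeters or convexity. The dependence on $\alpha$ is quasi-polynomial and does not enter the exponent of $N$. Fatness is used only in \eqref{eq:marks}, and only for regions inside a window of size $\Oh(L^*)$. All larger regions may have any shape.

Whether arbitrary disjoint connected regions admit a PTAS, as asked in \cite{mitchell-rev}, is not settled here. Since $\lambda\le k$, Theorem~\ref{thm:main}(a) always runs in quasi-polynomial time for fixed $\eps$, but in polynomial time we only reach the factor $2+\eps$. This factor is lost in a single place, Lemma~\ref{lem:outline}. When very many long regions touch the tour from both sides, it cannot be rounded in one direction, and we pay for a second copy of it.

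\end{document}
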